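# Mirror Inference for Structured Out-of-Distribution Testing under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-adaptive conformal methods compare each test score with a mirror score and require that null pairs can be swapped one at a time. This fails for correlated spatiotemporal data, where the false discovery rate (FDR) can approach one half. We show that one mirror field nevertheless suffices for finite-sample FDR control whenever the inlier scores form a totally positive Markov field on a known graph. No stationarity, mixing rate, bound on correlations or knowledge of the marginals is needed. The key is an inequality showing that each separate cluster on which the test field exceeds its mirror supplies one bit of evidence. A converse, valid for every procedure, yields two sharp limits. In a sparse benchmark, a time series of length $m$ can be protected at level $\alpha$ against memory of order up to $\log_2(\alpha m)$, and no further. On the four- and eight-neighbor lattices, the optimal power equals the probability that a percolation cluster is finite. Our procedure attains both limits.

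## 1 Introduction

Out-of-distribution (OOD) testing asks which of many new observations differ from a reference population of inliers. Conformal methods answer this with machine-learned scores while controlling the false discovery rate (FDR) in finite samples (Bates et al., 2023; Marandon et al., 2024).

Test units often carry a time or a location, and outliers concentrate in some periods or regions. The SCQ procedure of Sun, Sun and Zhao (2026) exploits this. It pairs each test unit with a null *mirror* sample, learns weights from the unordered pairs, and estimates the false discovery proportion (FDP) by

$$\frac{1+\#\{\text{selected pairs won by the mirror}\}}{\#\{\text{selected pairs won by the test unit}\}\vee 1}.\tag{1}$$

Its guarantee rests on pairwise exchangeability, which makes the null comparisons independent fair coins.

However, inliers that are close in time or space are usually dependent. Let the test and mirror series be independent copies of a stationary Gaussian autoregression, with $m\ge 1/\alpha$ sites and no outliers. As the autocorrelation tends to one, the test series wins every comparison with probability tending to $1/2$. Thresholding (1) at $\alpha$ then rejects everything.

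This raises two challenges. The first is validity: with one reference realization and no stationarity, the dependence cannot be estimated, yet the procedure must be valid whatever its strength. The second is identifiability: a region of high scores may contain many outliers or be one null fluctuation, and we need to know when any method can tell the difference.

### 1.1 A preview of the proposal and contributions

Call a site a *win* if its test score exceeds its mirror score, and a *loss* if the reverse holds. In a positively dependent Markov field, a ring of losses prevents the wins inside it from making wins outside it more likely. The observed pattern of wins therefore reveals how much independent evidence is present. The cluster-capped mirror (CCM) procedure uses this by limiting the contribution of each connected cluster of wins.

Our contributions are as follows.

- *A replacement for pairwise exchangeability.* Proposition 1 gives an e-value that counts clusters of wins. It holds on every graph and at every strength of dependence.
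- *Finite-sample FDR control.* Theorem 1 controls the FDR over sites, with data-driven weights and classifier selection. Theorem 2 controls it over clusters, with any swap-invariant learner.
- *Little loss of power.* On the line and on the square lattice, CCM certifies the discoveries that SCQ makes at a slightly smaller level (Theorem 3).
- *Sharp limits for all procedures.* A cap on clusters is unavoidable (Theorem 4). This determines the longest memory that can be tolerated in a time series, and the exact optimal power on two planar lattices (Theorem 5).

### 1.2 Related work

**Mirror Methods.** Estimator (1) is due to Barber and Candès (2015). It underlies AdaPT (Lei and Fithian, 2018), PLIS (Zhao and Sun, 2025) and SCQ. Our passage from an exponential inequality to a simultaneous FDP bound follows Katsevich and Ramdas (2020), who treat independent null signs.

**Mirror Methods under Dependence.** Du et al. (2023) and Dai et al. (2023) obtain asymptotic control under weak dependence. Li and Candès (2021) bound the FDR in terms of conditional sign probabilities. The closest work is Zhang (2026), who shows that positive regression dependence does not protect mirror thresholds and gives finite-sample repairs that use information on the joint law of the signs. Our guarantee uses only the graph and the direction of the dependence.

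**FDR Control with Dependent p-Values.** Benjamini and Yekutieli (2001) cover positive dependence for a procedure without learned weights. The bound of Li and Barber (2019) for learned weights involves a condition number, and Fithian and Lei (2022) require a known conditional law. Nguyen and Fithian (2025) assume that non-neighbors in a graph are *marginally* independent. Our graph encodes *conditional* independence, so all scores may be almost perfectly correlated.

**Clusters and Percolation.** Comparing two copies of a Markov field is a classical device in statistical physics (Lebowitz, 1974; van den Berg, 1993; Sheffield, 2005), and our exploration argument is in that tradition. For pairwise interactions, inequality (3) below can also be derived from the random-cluster representation (Edwards and Sokal, 1988). Siegmund, Zhang and Yakir (2011) count clusters as discoveries. Serra, Jurek and Flöer (2012) use negative detections to estimate the reliability of positive ones. Arias-Castro and Grimmett (2013) use percolation for global testing in independent noise.

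## 2 FDR Control under Unknown Dependence

### 2.1 Problem formulation

A pre-trained classifier gives test scores $X=(X_j)_{j\in[m]}$, with large values suspicious. The same classifier, applied to an outlier-free recording over the same sites, gives mirror scores $\tilde X$. Side information determines a graph $G$ on $[m]$, such as a path of time points or a grid of pixels. We condition throughout on side information and on training and calibration data.

Let $\mathcal P(G)$ be the set of laws on $\mathbb R^m$ that have a density $f$, with respect to some product of $\sigma$-finite measures, satisfying:

- **(P1)** *Total positivity* (MTP$_2$; Karlin and Rinott, 1980): $f(z\vee z')f(z\wedge z')\ge f(z)f(z')$ for all $z,z'$.
- **(P2)** *Markov factorization:* $f(z)=\prod_C\psi_C(z_C)$, with $\psi_C\ge0$ and $C$ ranging over the cliques of $G$.

This class contains all product laws, Gaussian Markov fields with nonnegative partial correlations, and ferromagnetic Ising models. It also contains inhomogeneous Markov chains with totally positive transition densities. It is closed under strictly increasing transformations that vary from site to site.

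Let $\mathcal H_0$ and $\mathcal H_1$ be the fixed, unknown sets of inliers and outliers, and let $m_1=|\mathcal H_1|$.

**Assumption 1.** There is a latent field $Z$ such that $Z$ and $\tilde X$ are independent with the same unknown law in $\mathcal P(G)$, and

$$X_j=Z_j\quad (j\in\mathcal H_0),\qquad X_j\ge Z_j\quad (j\in\mathcal H_1).\tag{2}$$

The outlier scores may otherwise depend arbitrarily on $(Z,\tilde X)$. For a rejection set $\mathcal R$, define

$$\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}(\mathcal R),\qquad \mathrm{AP}=\mathbb E\frac{|\mathcal R\cap\mathcal H_1|}{m_1\vee 1}.$$

A possibly randomized procedure is *$G$-valid* at level $\alpha$ if $\mathrm{FDR}\le\alpha$ in every model satisfying Assumption 1.

### 2.2 The cluster inequality

Let $A=\{j:Z_j>\tilde X_j\}$ be the set of latent wins. Let $\mathcal U$ be the $\sigma$-field generated by the unordered pairs $\{Z_j,\tilde X_j\}$. The *clusters* of a set are the connected components of the subgraph of $G$ that it induces.

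**Proposition 1.** *Under Assumption 1, let $J\subset[m]$ be $\mathcal U$-measurable, and let $N(J)$ be the number of clusters of $A$ that meet $J$. Then*

$$\mathbb E\big[2^{N(J)}\,\mathbb I(J\subset A)\mid\mathcal U\big]\le1.\tag{3}$$

*More generally, for $\lambda\in[0,1]$ and with $K$ ranging over the clusters of $A$,*

$$\mathbb E\Big[\lambda^{|J\setminus A|}\prod_K\big(2-\lambda^{|J\cap K|}\big)\,\Big|\,\mathcal U\Big]\le1.\tag{4}$$

For independent fair signs, (3) holds with $|J|$ in the exponent. Unknown dependence thus replaces the number of sites by the number of clusters.

### 2.3 The CCM procedure

A *rule* $g=(a,L)$ consists of thresholds $a\in[-\infty,\infty]^m$ and a positive integer cap $L$. Fix a countable library of rules, with complexities $\ell(g)$ satisfying $\sum_g e^{-\ell(g)}\le1$. Fix $\eta\in(0,1/3]$ and put

$$d_\eta=\frac{1+\eta}{\log(1+\eta)},\qquad c_\eta=d_\eta\log\frac1{1-\eta}=1+O(\eta).$$

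**Step 1: Form clusters.** Find the clusters of the set of observed wins, $W=\{j:X_j>\tilde X_j\}$.

**Step 2: Select and cap.** For each rule, let

$$W_a=\{j:X_j>\tilde X_j\vee a_j\},\qquad D_a=\#\{j:\tilde X_j>X_j\vee a_j\}.$$

In each cluster $K$ of $W$, keep the $\min(L,|K\cap W_a|)$ highest-scoring sites of $K\cap W_a$, breaking ties by index. Let $\mathcal R_g$ be the set of all kept sites.

**Step 3: Calibrate.** Compute

$$H(g)=\frac{c_\eta D_a+d_\eta L\{\ell(g)+\log(1/\eta)\}}{|\mathcal R_g|\vee1}.\tag{5}$$

Call $g$ *certified* if $H(g)\le\alpha$. Report $\mathcal R_g$ for any certified rule, chosen using all the data, or report nothing.

**Theorem 1.** *Under Assumption 1,*

$$\mathbb E\Big[\sup_g \mathrm{FDP}(\mathcal R_g)/H(g)\Big]\le1 .$$

*In particular, CCM is $G$-valid at level $\alpha$ for every graph $G$ and every $m$.*

**Remark 1.** The choice of rule need not be swap-invariant. A rule may also name one of several classifiers, provided that the scores of each satisfy Assumption 1. Selecting among $M$ classifiers then adds $\log M$ to $\ell$.

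**Remark 2.** Symmetric noise needs no mirror field. Suppose that the law of $Z$ is in $\mathcal P(G)$ with an even Lebesgue density, and that (2) holds. Then Theorems 1 and 2 remain true with $\tilde X=-X$; see Appendix A.1. This covers z-scores from a Gaussian Markov field with unknown variances and unknown nonnegative partial correlations.

## 3 Cluster Discovery with Arbitrary Learners

In monitoring applications, the goal is often to report episodes or regions. For this goal, neither a cap nor a library is needed.

**Step 1: Rank.** Order the sites by any function of the unordered pairs $\{X_j,\tilde X_j\}$, $j\in[m]$. The ranking used by SCQ for a fixed classifier is one example.

**Step 2: Count.** Let $\mathcal C_i$ be the collection of clusters of $W$ that contain one of the first $i$ sites. Let $D_i$ be the number of losses among these $i$ sites.

**Step 3: Calibrate.** Report $\mathcal C_i$ for the largest $i$, if any, such that

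$$\frac{c_\eta D_i+d_\eta\log(1/\eta)}{|\mathcal C_i|\vee1}\le\alpha .$$

A reported cluster is *false* if it contains no outlier.

**Theorem 2.** *Suppose that Assumption 1 holds, and that $X_{\mathcal H_1}$ is a function of $Z_{\mathcal H_1}$ and of a random element $\zeta$ independent of $(Z,\tilde X)$. Then the expected proportion of false clusters among those reported is at most $\alpha$.*

## 4 Power and Optimality Theories

### 4.1 Power relative to SCQ

SCQ thresholds $p(X_j)/w_j$, where $w_j>0$ is a learned weight and $p$ is the conformal p-value function of $n_0$ calibration scores. We break ties within pairs by the raw scores. For any $t$, the condition $p(x)/w_j\le t$ has the form $x>a_j$. Hence SCQ at level $\alpha'$ returns a set $\mathcal R_{\rm scq}=W_a$ with $D_a\le\alpha'|W_a|$.

Suppose the weight vector takes at most $e^h$ values. Each value gives at most $m(n_0+1)$ thresholds $t$, and we allow all caps $L\le m$. We can therefore give every rule the complexity

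$$\ell=h+\log\{m^2(n_0+1)\}.$$

The group weights of Sun, Sun and Zhao (2026) depend on one count per group, so $h$ is at most $\log(2m+1)$ times the number of groups.

*Capped SCQ* takes the vector $a$ found by SCQ at level $\alpha'$ and reports $\mathcal R_{(a,L)}$ for the largest $L$ certified at level $\alpha$. It is $G$-valid by Theorem 1.

**Theorem 3.** *Let $Z_j=h_j(\xi_j)$ with each $h_j$ strictly increasing, let $\tilde X$ be an independent copy of $Z$, and assume (2).*

*(a) Let $G$ be a path. Let $\xi$ be a Gaussian Markov chain with unit variances and lag-one correlations in $[0,\rho]$, where $\rho<1$. Let $s\le m$ be such that any $s$ consecutive sites contain at least $51\log m/(1-\rho)$ inliers, and let $c_\eta\alpha'<\alpha$. Outside an event of probability at most $1/m$, capped SCQ returns exactly $\mathcal R_{\rm scq}$ whenever*

$$|\mathcal R_{\rm scq}|\ge\frac{s\,d_\eta\{\ell+\log(1/\eta)\}}{\alpha-c_\eta\alpha'}.$$

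*(b) Let $G$ be the $n\times n$ four-neighbor grid, with arbitrary extra edges among its boundary sites. Let $\xi$ be a stationary, mixing, positively associated field on $\mathbb Z^2$ with continuous marginals, invariant under reflection in each axis. Let $\mathcal H_1$ be a union of sets of bounded diameter whose distances from one another and from the boundary tend to infinity. Fix $\alpha,\alpha',\eta$ with $c_\eta\alpha'/(1-\alpha')<\alpha$. If $\ell=o(m_1)$ and $\mathrm{FDP}(\mathcal R_{\rm scq})\le\alpha'+o_P(1)$, then*

$$\mathrm{AP}(\text{capped SCQ})\ge\mathrm{AP}(\text{SCQ})-o(1).$$

**Remark 3.** The procedure does not use $\rho$ or $s$. Part (b) allows arbitrarily strong local correlation. The extra edges accommodate a window cut from a larger Markov field.

### 4.2 A converse for all procedures

Call $K\subset[m]$ *non-separating* if $[m]\setminus K$ is connected or empty.

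**Theorem 4.** *Let $\mathcal R$ be $G$-valid at level $\alpha$. Fix any $x,\tilde x\in\mathbb R^m$ and any connected, non-separating set $K\subset\{j:x_j>\tilde x_j\}$. Then, with the expectation taken over the randomization of the procedure,*

$$\mathbb E\,\frac{|\mathcal R(x,\tilde x)\cap K|}{|\mathcal R(x,\tilde x)|\vee1}\le16\alpha .\tag{6}$$

*If validity is required only for laws with a Lebesgue density, (6) holds for almost every $(x,\tilde x)$.*

However large its scores, such a set can supply only an $O(\alpha)$ share of the discoveries. CCM imposes a restriction of the same order, since (5) forces $L=O(\alpha|\mathcal R_g|)$. A similar argument shows that no ingredient of Assumption 1 can simply be dropped.

**Proposition 2.** *Let $G$ be connected. Suppose that $\mathcal R$ controls the FDR at level $\alpha$ after one of (P1), (P2) and the inequality in (2) is removed from Assumption 1. Then $\mathbb P\{\mathcal R(x,\tilde x)\ne\emptyset\}\le16\alpha$ whenever $x_j\neq\tilde x_j$ for all $j$.*

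### 4.3 Phase transitions and exact optimal power

We measure the price of $G$-validity in the sparse Gaussian benchmark. The entries of $Z$ and $\tilde X$ are i.i.d. $N(0,1)$. Each site is independently an outlier with probability $\pi_m=m^{-\beta}$, in which case $X_j=Z_j+\sqrt{2\gamma\log m}$.

We take $0<\beta<1$ and $\gamma>\beta$. In this region, power tends to one when independence is known (Arias-Castro and Chen, 2017). Let $\alpha=\alpha_m\to0$ with $\alpha_m=m^{-o(1)}$. Write $\mathrm{AP}^*(G)$ for the supremum of the benchmark power over all $G$-valid procedures.

**Theorem 5.**

*(a) Let $G_k$ join $i$ and $j$ when $|i-j|\le k$, which allows Markov dependence of order $k=k_m$. Then*

$$\mathrm{AP}^*(G_k)\to\begin{cases}1,& k-\log_2(\alpha m)\to-\infty,\\ 0,& k-\log_2(\alpha m)\to+\infty.\end{cases}$$

*(b) Let $G$ be the $n\times n$ grid with four or with eight neighbors, and let $m=n^2$. In site percolation at density $1/2$ on the corresponding infinite lattice, let $\theta$ be the probability that the origin lies in an infinite cluster, given that it is open. Then*

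$$\mathrm{AP}^*(G)\to1-\theta .$$

*Here $\theta=0$ for four neighbors and $0<\theta<1$ for eight.*

*In both parts, CCM with a suitable single rule attains the limit.*

Thus protection against all totally positive four-neighbor dependence is asymptotically free. Once diagonal interactions are allowed, every procedure misses a fraction $\theta$ of the outliers, however strong they are.

**Remark 4.** Theorem 4 concerns non-separating sets, so it does not determine $\mathrm{AP}^*$ on every graph. In particular, we have not proved the analogue of (b) on $\mathbb Z^3$. Assumption 1 concerns the scores themselves, and dependence through unobserved common factors generally violates it on a sparse graph.

## Appendix A: Technical Proofs

Besides Ville's inequality and Gaussian concentration, we use the following results. On $\mathbb Z^2$, distances are in the supremum norm, and a *circuit* is a closed self-avoiding four-neighbor path.

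**(F1)** If a probability $\nu$ on the subsets of a finite set satisfies $\nu(B\cup B')\nu(B\cap B')\ge\nu(B)\nu(B')$, then increasing events are nonnegatively correlated (Fortuin, Kasteleyn and Ginibre, 1971).

**(F2)** Let a $\{0,1\}$-valued field on $\mathbb Z^2$ be positively associated, invariant and ergodic under each coordinate translation, and invariant under axis reflections. If its ones have an infinite four-neighbor cluster with positive probability, then almost surely all eight-neighbor clusters of zeros are finite (Gandolfi, Keane and Russo, 1988).

**(F3)** The four-neighbor site percolation threshold satisfies $p_c>1/2$ (Higuchi, 1982), and the eight-neighbor threshold is $1-p_c$ (Russo, 1981). At any density at most $1/2$, an open four-neighbor path from a given site reaches distance $r$ with probability at most $Ce^{-cr}$ (Aizenman and Barsky, 1987).

**(F4)** The sites eight-adjacent to a finite eight-connected set, and outside it, contain a circuit surrounding it. Two distinct eight-neighbor open clusters in a box are separated by a four-neighbor path of closed sites. This path either is a circuit surrounding one of them or joins two boundary sites of the box (planar duality; Kesten, 1982, Chapter 2).

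### A.1 Proof of Proposition 1

Call a pair $B\subset E\subset[m]$ *sealed* if every neighbor of $B$ lies in $E$.

**Lemma 1.** *If $(B,E)$ is sealed, $v\notin E$ and $\mathbb P(A\cap E=B\mid\mathcal U)>0$, then*

$$\mathbb P(v\in A\mid A\cap E=B,\ \mathcal U)\le 1/2 .$$

*Proof.* Condition on $\mathcal U$, and let $T$ be the set of untied sites. For $B\subset T$, let $z^B$ take the larger value of each pair on $B$ and the smaller value elsewhere. The dominating measure of $(Z,\tilde X)$ is invariant under swaps within pairs. Hence the conditional law of $A$ is

$$\nu(B)\propto f(z^B)f(z^{T\setminus B}),\qquad B\subset T.$$

This law has three properties.

1. We have $\nu(B)=\nu(T\setminus B)$. Hence $\nu(v\in A)\le1/2$.
2. By (P1) applied to each of the two factors, $\nu(B\cup B')\nu(B\cap B')\ge\nu(B)\nu(B')$. Taking $B'=T\setminus B$ gives $\nu(\emptyset)\ge\nu(B)$ for all $B$, so $\nu(\emptyset)>0$.
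3. By (P2), $\nu(B)\propto\prod_C\chi_C(B\cap C)$ for some functions $\chi_C$. If $B$ and $B'$ are disjoint and non-adjacent, no clique meets both. Hence $\nu(B\cup B')\nu(\emptyset)=\nu(B)\nu(B')$.

Since $(B,E)$ is sealed, property 3 applies to every $B'\subset T\setminus E$. The law of $A\setminus E$ given $A\cap E=B$ is therefore proportional to $\nu(B')$. This is also its law given $A\cap E=\emptyset$. The latter event is decreasing, so (F1) gives

$$\nu(v\in A\mid A\cap E=B)=\nu(v\in A\mid A\cap E=\emptyset)\le\nu(v\in A)\le1/2.\qquad\square$$

We now reveal $A$ sequentially, writing $E$ for the set of revealed sites. To *probe* a site $v\notin E$ means to reveal whether $v\in A$ and, if so, to reveal its whole cluster and all neighbors of that cluster.

If $(A\cap E,E)$ is sealed before a probe, it is sealed afterwards. Given $\mathcal U$, the exploration reads only sites of $E$. Thus any particular history is an event of the form $\{A\cap E=B\}$, and Lemma 1 applies at each probe.

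Start with $E=\emptyset$ and wealth one. While $J\not\subset E$, probe the smallest $v\in J\setminus E$ and multiply the wealth by $2\,\mathbb I(v\in A)$. By Lemma 1 the wealth is a nonnegative supermartingale. On $\{J\subset A\}$, there is exactly one probe for each cluster meeting $J$, so the final wealth is $2^{N(J)}$. This proves (3).

For (4), let $J'$ contain each site of $J$ independently with probability $1-\lambda$. For fixed $A$,

$$\mathbb E_{J'}\big[2^{N(J')}\mathbb I(J'\subset A)\big]=\lambda^{|J\setminus A|}\prod_K\big\{\lambda^{|J\cap K|}+2(1-\lambda^{|J\cap K|})\big\}.$$

Apply (3) to each $J'$ and average. $\square$

In the setting of Remark 2, use the latent pairs $(Z_j,-Z_j)$. Then $\nu(B)\propto f(z^B)$, which has the same three properties. We still have $A\subset W$, and the latent and observed pairs agree on $\mathcal H_0$. The next two proofs apply unchanged.

### A.2 Proof of Theorem 1

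Fix $g=(a,L)$, and set

$$J=\{j\in\mathcal H_0:\ Z_j\ne\tilde X_j,\ Z_j\vee\tilde X_j>a_j\},\qquad\lambda=(1-\eta)^{1/L}.$$

The set $J$ is $\mathcal U$-measurable. Let $e_g$ be the random variable inside the expectation in (4), so that $\mathbb Ee_g\le1$.

By (2), we have $|J\setminus A|\le D_a$ and $\mathcal R_g\cap\mathcal H_0\subset J\cap A$. Also $A\subset W$, so each cluster of $A$ lies in a single cluster of $W$. Since $u\mapsto\min(L,u)$ is subadditive,

$$F_g:=|\mathcal R_g\cap\mathcal H_0|\le\sum_{K'\text{ cluster of }W}\min(L,|J\cap A\cap K'|)\le\sum_{K\text{ cluster of }A}\min(L,|J\cap K|).$$

The function $u\mapsto\log(2-\lambda^u)$ is increasing and concave. It vanishes at $0$ and equals $\log(1+\eta)$ at $L$. It is therefore at least $\log(1+\eta)\min(L,u)/L$. Consequently,

$$L\log e_g\ge F_g\log(1+\eta)-D_a\log\frac1{1-\eta}.$$

Let $\Xi=\log\sum_ge^{-\ell(g)}e_g$. Markov's inequality gives $\mathbb P(\Xi>u)\le e^{-u}$. Since $\log e_g\le\ell(g)+\Xi$, we have simultaneously for all $g$

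$$(1+\eta)F_g\le c_\eta D_a+d_\eta L\{\ell(g)+\Xi\}.$$

Comparing with (5) gives

$$\sup_g\frac{\mathrm{FDP}(\mathcal R_g)}{H(g)}\le\frac1{1+\eta}\max\Big\{1,\frac{\Xi}{\log(1/\eta)}\Big\}.\tag{7}$$

By the tail bound, the maximum has expectation at most $1+\eta/\log(1/\eta)\le1+\eta$. This proves the first claim. The FDP of any certified rule is at most $\alpha$ times the supremum, which proves the second. $\square$

### A.3 Proof of Theorem 2

Condition on $\mathcal U$ and $\zeta$. First reveal $A\cap\mathcal H_1$. This determines $X$ and $\tilde X$ on $\mathcal H_1$. It therefore determines all observed unordered pairs, and hence the ranking.

Next reveal every cluster of $W$ that contains an outlier, together with its neighbors. Let $E_0$ be the set revealed so far. Each site of $A\cap E_0$ lies in $W$, and so belongs to one of these clusters. Thus $(A\cap E_0,E_0)$ is sealed. Each remaining cluster of $W$ consists of inliers and is a cluster of $A$.

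Now go through the sites in ranked order, skipping those that are tied or already revealed. Probe every other site $v$. Multiply the wealth, initially one, by $1+\eta$ if $v\in A$ and by $1-\eta$ otherwise. By Lemma 1 the wealth is a nonnegative supermartingale. By Ville's inequality, the logarithm $\Xi$ of its maximum satisfies $\mathbb P(\Xi>u)\le e^{-u}$.

Let $F_i$ be the number of false clusters in $\mathcal C_i$. After the first $i$ sites, each of these has contributed exactly one factor $1+\eta$. There have been at most $D_i$ factors $1-\eta$. Hence $(1+\eta)F_i\le c_\eta D_i+d_\eta\Xi$ for all $i$. We conclude as in (7). $\square$

### A.4 Proof of Theorem 3

Write $\tilde X_j=h_j(\tilde\xi_j)$. An inlier $j$ wins exactly when $\xi_j>\tilde\xi_j$.

**Part (a).** The vector $\Delta=(\tilde\xi-\xi)/\sqrt2$ is centered Gaussian with unit variances and covariances in $[0,\rho^{|i-j|}]$. Its covariance matrix has operator norm at most $2/(1-\rho)$.

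For a set $I$ of $q$ inliers, the function $\sum_{j\in I}(\Delta_j)_+$ is $\sqrt q$-Lipschitz and has mean $q/\sqrt{2\pi}$. It vanishes if all of $I$ win. By Gaussian concentration, this has probability at most $\exp\{-q(1-\rho)/(8\pi)\}$. The bound is at most $m^{-2}$ when $q\ge51\log m/(1-\rho)$.

By a union bound over windows, every cluster of $W$ has fewer than $s$ sites with probability at least $1-1/m$. On this event, $\mathcal R_{(a,L)}=\mathcal R_{\rm scq}$ for all $L\ge s$. The inequality $D_a\le\alpha'|\mathcal R_{\rm scq}|$ and the size condition give $H(a,s)\le\alpha$.

**Part (b).** The field $\omega_j=\mathbb I(\xi_j>\tilde\xi_j)$ is an increasing function of the associated family $(\xi,-\tilde\xi)$. It is therefore associated. It also inherits stationarity, mixing and reflection invariance. Since $\omega$ and $1-\omega$ have the same law, (F2) forces all four-neighbor clusters of ones to be finite.

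Let $b$ bound the diameters of the outlier sets. Let $\delta(r)$ be the probability that a path of ones joins the box of radius $b+1$ to distance $r$ from its center. Then $\delta(r)\to0$.

Fix $r>b+1$ and an outlier $j$. For large $m$, all sites at distances $b+1,\dots,r$ from $j$ are interior inliers. So the cluster of $W$ containing $j$ has more than $(2r+1)^2$ sites with probability at most $\delta(r)$.

Choose $L_m\to\infty$ with $L_m\ell=o(m_1)$. The number $B_m$ of outliers in clusters larger than $L_m$ then satisfies $\mathbb EB_m=o(m_1)$.

Let $T_m=|\mathcal R_{\rm scq}\cap\mathcal H_1|$ and fix $\varepsilon>0$. The set $\mathcal R_{(a,L_m)}$ contains at least $T_m-B_m$ outliers. On $\{T_m\ge\varepsilon m_1\}$, the assumption on the FDP gives

$$H(a,L_m)\le\frac{c_\eta\alpha'|\mathcal R_{\rm scq}|+o(m_1)}{T_m-B_m}\le\frac{c_\eta\alpha'}{1-\alpha'}+o_P(1).$$

So, outside an event of vanishing probability, either $T_m<\varepsilon m_1$ or $L_m$ is certified. The sets $\mathcal R_{(a,L)}$ increase with $L$, so the loss of power is at most $\varepsilon+o(1)$. Let $\varepsilon\to0$. $\square$

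### A.5 Proofs of Theorem 4 and Proposition 2

Take numbers $l_j<u_j$ and a partition of $[m]$ into connected blocks. The *block law* tosses an independent fair coin for each block. It sets the block *high* ($z_j=u_j$ throughout) or *low* ($z_j=l_j$ throughout) accordingly.

Put $\sigma_j(z)=\mathbb I\{z_j>(l_j+u_j)/2\}$. With respect to counting measure on $\prod_j\{l_j,u_j\}$, the block law has density proportional to the product of $\mathbb I(\sigma_i=\sigma_j)$ over edges within blocks. This product is the indicator of a sublattice, so the law belongs to $\mathcal P(G)$.

*Proof of Theorem 4.* Use the blocks $K$ and $[m]\setminus K$, and let $\mathcal H_0=K$. For $j\in K$, set $(l_j,u_j)=(\tilde x_j,x_j)$. For $j\notin K$, set

$$u_j=\tilde x_j,\qquad l_j=\min(x_j,\tilde x_j)-1,\qquad X_j=Z_j+(x_j-l_j).$$

Assumption 1 holds. With probability at least $1/16$, $Z$ is high on $K$ and low elsewhere, while $\tilde X$ is low on $K$ and high elsewhere. On that event $(X,\tilde X)=(x,\tilde x)$, and the FDP equals the ratio in (6). Validity gives (6).

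For the last claim, add independent uniform noise on $[-\varepsilon,\varepsilon]$ to each coordinate of the block law. For small $\varepsilon$, the resulting Lebesgue density is the same edge product multiplied by single-site factors, so it satisfies (P1) and (P2). The argument above bounds the average of the left side of (6) over the cube of radius $\varepsilon$ around $(x,\tilde x)$. Lebesgue's differentiation theorem completes the proof. $\square$

*Proof of Proposition 2.* Suppose (P2) is removed. Take no outliers, let $l=x\wedge\tilde x$ and $u=x\vee\tilde x$, and use the wins and the losses as two blocks. The blocks now need not be connected. The data equal $(x,\tilde x)$ with probability at least $1/16$, and every rejection is false.

Suppose (P1) is removed. Take no outliers and the law $(\delta_x+\delta_{\tilde x})/2$. It factorizes over the edges of the connected graph $G$, and produces $(x,\tilde x)$ with probability $1/4$.

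Suppose the inequality in (2) is removed. Use one block, with $l=\tilde x$, with $u_j=x_j$ at wins, and with any $u_j>l_j$ at losses. Declare the losses to be outliers with $X_j=x_j$. The data equal $(x,\tilde x)$ with probability at least $1/4$, so the expected share of wins in $\mathcal R(x,\tilde x)$ is at most $4\alpha$. Exchanging high and low gives the same bound for losses. Adding the two bounds proves the claim. $\square$

### A.6 A covering lemma

In this subsection, adjacency and connectedness refer to eight neighbors.

**Lemma 2.** *Let $K_0$ be a connected subset of the grid that avoids its boundary, and let $Q\subset K_0$. There is a connected, non-separating set $K\subset K_0$ with $|K\cap Q|\ge|Q|/8$.*

*Proof.* Call $v\in K$ *straight* if it lies on a circuit in $K$ whose two sites next to $v$ are $v\pm e_1$ or $v\pm e_2$. Every neighbor of $v$ equals or is adjacent to one of these two sites, and the rest of the circuit joins them. So deleting a straight site preserves connectedness.

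A *hole* is a finite component of $\mathbb Z^2\setminus K$. Let $O$ be a hole, let $u$ be a highest site of $O$, and let $v=u+e_2$. By (F4), the sites adjacent to $O$ contain a circuit surrounding $O$, and this circuit lies in $K$. It must meet the upward ray from $u$, and can do so only at $v$. It contains neither $u$ nor $v+e_2$, so it passes through $v\pm e_1$. Thus $v$ is straight; call it the *top site* of $O$.

In the same way $O$ has bottom, left and right sites, and the four are distinct. A top or bottom site has both horizontal neighbors in $K$, so it is not a left or right site of any hole. Hence each site serves at most two holes.

Among the four parity classes of $\mathbb Z^2$, choose one whose intersection $Q'$ with $Q$ has $|Q'|\ge|Q|/4$. No two sites of $Q'$ are adjacent. Starting from $K=K_0$, delete straight sites outside $Q'$, one at a time, until none remains. All straight sites now lie in $Q'$, and this stays true under further deletions. By the count above, there are at most $|Q'|/2$ holes.

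While a hole $O$ remains, delete its top site $v\in Q'$. The three sites $v+e_2$ and $v+e_2\pm e_1$ cannot all lie in $K$, because otherwise $v+e_2\notin Q'$ would be straight on a $3\times2$ rectangle. One of them therefore lies in a component of the complement other than $O$. Deleting $v$ merges these two components and reduces the number of holes.

After at most $|Q'|/2$ such deletions there are no holes, and $|K\cap Q'|\ge|Q'|/2$. Every site outside $K$ is then joined, outside $K$, to the boundary of the grid. That boundary is connected and disjoint from $K$, so $K$ is non-separating. $\square$

### A.7 Proof of Theorem 5

In the benchmark, sites win independently with a probability in $[1/2,p]$, where $p=(1+\pi_m)/2$. An outlier wins with probability $1-o(1)$. Also $\mathbb E|m_1/(\pi_mm)-1|\to0$. So the expected fraction of outliers lying in any random set differs by $o(1)$ from their expected number divided by $\pi_mm$.

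**Step 1: Achievability.** Use one rule, with $\ell=0$, $\eta=1/3$ and $a_j=\sqrt{2\gamma'\log m}$, where $\beta<\gamma'<\gamma$. An outlier lies in $W_a$ with probability $1-o(1)$, and

$$\mathbb ED_a\le m^{1-\gamma'}=o(\alpha\pi_mm).$$

Hence the rule is certified with probability tending to one under two conditions: $L=o(\alpha\pi_mm)$, and $\mathbb P(|\mathcal R_g|\ge c\pi_mm)\to1$ for some $c>0$.

For (a), suppose $\alpha m2^{-k}\to\infty$. A run of $k$ losses separates $G_k$. If $q\in[(1-\pi_m)/2,1/2]$ is the loss probability, the expected waiting time for such a run is

$$\sum_{i=1}^kq^{-i}\le2q^{-k}=O(2^k),$$

because $k\pi_m\to0$. Each site lies in $W_a$ with probability at most $2\pi_m$. Apply Wald's identity on each side of a given outlier. The expected number of sites of $W_a$ in its cluster is at most

$$\kappa=1+O(\pi_m2^k)=o(\alpha\pi_mm).$$

Choose $L$ with $\kappa=o(L)$ and $L=o(\alpha\pi_mm)$. By Markov's inequality, the cap removes an expected $o(\pi_mm)$ outliers. Both conditions hold, and $\mathrm{AP}\to1$.

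For (b), fix $L$. Let $\theta_L<1$ be the probability at density $1/2$ that the cluster of an open origin has more than $L$ sites. Count the outliers in $W_a$ whose cluster has at most $L$ sites. All of them lie in $\mathcal R_g$.

This count has mean $\{1-\theta_L+o(1)\}\pi_mm$. It is a sum of finitely dependent indicators, so its variance is $O(\pi_mm)$. The rule is therefore certified with probability tending to one, and $\mathrm{AP}\ge1-\theta_L-o(1)$. Since $\theta_L\downarrow\theta$, letting $L\to\infty$ slowly gives $\mathrm{AP}\ge1-\theta-o(1)$.

By (F3), $\theta=0$ for four neighbors, which settles that case. For eight neighbors, (F3) gives $\theta>0$.

**Step 2: A general upper bound.** Let $K^*$ be a data-dependent union of $N$ connected, non-separating sets of wins. For any rejection set,

$$\frac{|\mathcal R\cap\mathcal H_1\cap K^*|}{m_1\vee1}\le\frac{|\mathcal R\cap\mathcal H_1\cap K^*|}{|\mathcal R\cap\mathcal H_1|\vee1}\le\frac{|\mathcal R\cap K^*|}{|\mathcal R|\vee1}+\mathrm{FDP}(\mathcal R).$$

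The second inequality follows by adding $|\mathcal R\cap\mathcal H_0|$ to the numerator and the denominator. Given $\mathcal H_1$, the benchmark satisfies Assumption 1 for every $G$. Applying Theorem 4 at the observed data, every $G$-valid procedure satisfies

$$\mathrm{AP}\le\alpha+16\alpha\,\mathbb EN+\frac{\mathbb E|\mathcal H_1\setminus K^*|}{\pi_mm}+o(1).\tag{8}$$

**Step 3: Impossibility in (a).** Suppose $\alpha m2^{-k}\to0$, so that $k\to\infty$. Remove every maximal run of at least $k$ wins or at least $k$ losses. In each remaining interval, the wins form a connected set, because fewer than $k$ losses separate consecutive wins. This set contains no $k$ consecutive sites, so it is non-separating.

Let $K^*$ be the union of these sets. Then $\mathbb EN\le1+2mp^k$. If $k\le1/\pi_m$, then $p^k\le e2^{-k}$. Otherwise $mp^k\le m(3/4)^{m^\beta}$ for large $m$. In both cases $\alpha\,\mathbb EN\to0$.

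An outlier lies outside $K^*$ only if it loses or belongs to a run of $k$ wins. This has probability at most $o(1)+kp^{k-1}=o(1)$. Now (8) gives $\mathrm{AP}^*\to0$.

**Step 4: Impossibility in (b), with eight neighbors.** Consider clusters of wins in the grid with its boundary removed. Fix $\varepsilon\in(0,1/2)$ and positive integers $r$ and $N$. Let $\Lambda$ be the central box of sites at distance at least $\varepsilon n$ from the boundary. Let $\Gamma$ be the set of wins in $\Lambda$ whose cluster reaches distance $r$ from them. An outlier in $\Lambda$ belongs to $\Gamma$ with probability at least $\theta-o(1)$.

Suppose $u,v\in\Gamma$ lie in different clusters. By (F4), one of two events occurs.

- A circuit of losses surrounds one of the clusters, say that of $u$. It then has a site $y$ with $|y-u|\ge r$, from which a path of losses reaches distance $|y-u|$.
- A path of losses joins two boundary sites and separates $u$ from $v$. It then meets $\Lambda$, and travels a distance of at least $\varepsilon n-1$ from there.

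Losses have density at most $1/2$. By (F3) and a union bound, these events have total probability at most $\delta_r+o(1)$, uniformly in $u$ and $v$, where $\delta_r\to0$ as $r\to\infty$.

Let $K_0$ be a cluster containing the most sites of $\Gamma$. At least $|\Gamma\setminus K_0|^2$ ordered pairs of sites in $\Gamma$ lie in different clusters. Hence

$$\mathbb E|\Gamma\setminus K_0|\le\{\sqrt{\delta_r}+o(1)\}m .$$

Apply Lemma 2 to $K_0$ a total of $N$ times, each time taking $Q$ to be the part not yet covered. This gives a union $K^*$ of $N$ connected, non-separating sets with $|K_0\setminus K^*|\le(7/8)^Nm$.

Both $\Gamma$ and $K^*$ are functions of $W$. Given $W$, each win is an outlier with probability at most $2\pi_m$. Therefore

$$\frac{\mathbb E|\mathcal H_1\setminus K^*|}{\pi_mm}\le1-(1-2\varepsilon)^2\theta+2\sqrt{\delta_r}+2(7/8)^N+o(1).$$

Insert this in (8) and let $m\to\infty$, so that $\alpha N\to0$. Then let $r,N\to\infty$ and $\varepsilon\to0$. We obtain $\limsup\mathrm{AP}^*\le1-\theta$, which matches Step 1. $\square$
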